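# A Short Proof of the Thermodynamic Limit of the $q$-State Potts–Hopfield Model

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of Gayrard's theorem that the free energy and the overlaps of the Potts–Hopfield model with a growing number of patterns converge, almost surely and in every $L^r$, to their Curie–Weiss–Potts values. A one-site inequality gives a two-sided bound on the free energy, valid for every choice of patterns. Completing a square then gives the overlaps. The proof covers all temperatures, and its only probabilistic input is Hoeffding's inequality.

**KEY WORDS:** Potts–Hopfield model; mean field theory; free energy; overlaps; Bennett's lemma.

## 1. INTRODUCTION

The Potts–Hopfield model is an associative memory whose $N$ neurons take values in $\mathscr S=\{1,\dots,q\}$, $q\ge2$. It stores $p=p(N)$ patterns $\xi^1,\dots,\xi^p$, read off from an infinite array $(\xi_i^\mu)$ of independent variables uniform on $\mathscr S$. Put $\kappa=q/(q-1)$. The overlaps of $\sigma\in\mathscr S^N$ with the patterns, and their normalized vector, are

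$$m^\mu(\sigma)=\frac1N\sum_{i=1}^N\Big[\delta(\xi_i^\mu,\sigma_i)-\frac1q\Big],\qquad M=(M_1,\dots,M_p)=\kappa\,(m^1,\dots,m^p).$$

With a field $\eta\ge0$ coupled to $\xi^\alpha$, the Hamiltonian is $-\frac N2|M|^2-\eta Nm^\alpha$, where $|\cdot|$ is the Euclidean norm. For $\beta>0$ we set $\tilde\beta=\kappa\beta$ and $h=\beta\eta/\kappa$. The partition function is then

$$Z_N(\beta,h)=q^{-N}\sum_\sigma\exp N\Big(\frac\beta2|M|^2+hM_\alpha\Big).\tag{1.1}$$

We write $\mathscr G$ for the Gibbs measure, $\langle\cdot\rangle$ for its expectation, and $F_N(\beta)=-N^{-1}\ln Z_N(\beta,0)$ for the free energy. Pattern indices in limit statements are fixed, and are at most $p(N)$ for large $N$.

Gayrard$^{(10)}$ treated $p\le c\ln N/\ln q$ with $c<1$, away from one critical temperature. She proved that $F_N(\beta)$ converges to

$$\tilde F(\beta)=\min_{z\in\Delta_q}\sum_{a=1}^q\Big\{-\frac{\tilde\beta}2z_a^2+z_a\ln(qz_a)\Big\}+\frac{\tilde\beta}{2q},\tag{1.2}$$

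where $\Delta_q$ is the set of probability vectors on $\mathscr S$. She also found the limits of the mean overlaps, and of their laws, as $N\uparrow\infty$ and then $\eta\downarrow0$. These are Theorems 1–3 of ref. 10. We reprove them, with the same numbering, under the weaker standing assumption

$$p(N)=O(N^{1/5}).\tag{1.3}$$

The proof in ref. 10 is the only one we know for $q>2$. Following Koch and Piasko,$^{(15)}$ it sorts the sites into $q^p$ classes and applies Laplace's method in a space of dimension of order $q^p$. It also uses the classification of the Curie–Weiss–Potts minimizers,$^{(13)}$ and a reflection argument for the overlaps.

For $q=2$ there is a more efficient route, which reaches $p=o(N)$. Koch$^{(14)}$ and Shcherbina and Tirozzi$^{(17)}$ obtained the free energy, and Bovier, Gayrard, and Picco$^{(7)}$ the Gibbs states; see ref. 6 for a review. In its usual form this route needs a Gaussian transformation, a bound on the norm of a random matrix, and, for the states, a further analysis of a random function on $\mathbb R^p$. Recently the free energy for $q=2$ and $p$ proportional to $N$ was found by spin-glass methods.$^{(1)}$

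Our proof uses none of these tools. It rests on two observations. First, a lemma of Bennett$^{(3)}$ reduces the one-site problem to one real variable, so the Potts minimizers need not be classified. Second, the squared distance from $M$ to its expected limit is, up to a constant, a linear combination of the two terms in the exponent of (1.1). The free energy therefore determines all $p$ overlaps at once.

The separate ingredients are known. The linearization in Section 2 is the classical approximating-Hamiltonian device,$^{(5)}$ and counting the possible mean fields is standard (see, e.g., ref. 2). Keeping one pattern for the lower bound and using near-orthogonality for the upper bound is the strategy of refs. 14 and 17. An entropic counterpart of Bennett's lemma is in ref. 11. The change of variable in Lemma 3.2 comes from ref. 4 (see also ref. 9). Reading off order parameters from a perturbed free energy is also classical.$^{(8)}$ Our contribution is to combine these into a short proof.

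Section 2 linearizes the Hamiltonian and Section 3 solves the one-site problem. Section 4 treats the free energy (Theorem 1) and Section 5 the overlaps (Theorems 2 and 3). The appendices are not needed for these proofs. Appendix A extends the three theorems to $p=o(N)$. Appendix B concerns the remaining statement of ref. 10, its Theorem 4 on a field coupled to several patterns. We show that it is false as stated and prove a corrected version.

## 2. A LINEARIZED HAMILTONIAN

Represent $a\in\mathscr S$ by the unit vector $v(a)\in\mathbb R^q$ with coordinates $v(a)_\gamma=\sqrt\kappa\,[\delta(a,\gamma)-1/q]$. Then $v(a)\cdot v(a')=\kappa[\delta(a,a')-1/q]$. For $x\in\mathbb R^q$ and $y\in\mathbb R^p$ define

$$L(x)=\ln\frac1q\sum_ae^{x\cdot v(a)},\qquad w_i(y)=\sum_\mu y_\mu v(\xi_i^\mu).$$

Expanding the scalar products gives

$$y\cdot M(\sigma)=\frac1N\sum_iw_i(y)\cdot v(\sigma_i),\tag{2.1}$$

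$$\frac1N\sum_i|w_i(y)|^2-|y|^2=\sum_{\mu\ne\nu}y_\mu y_\nu M_\mu(\xi^\nu).\tag{2.2}$$

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$, and put

$$\Phi_N(y)=\frac1N\sum_iL\big(w_i(\beta y+he_\alpha)\big)-\frac\beta2|y|^2.$$

**Lemma 2.1.** For every $y\in\mathbb R^p$,

$$Z_N\,\mathscr G(M=y)\le e^{N\Phi_N(y)}\le Z_N.$$

*Proof.* We have

$$\frac\beta2|M|^2+hM_\alpha-\frac\beta2|M-y|^2=(\beta y+he_\alpha)\cdot M-\frac\beta2|y|^2.$$

Multiply by $N$, exponentiate, and average over $\sigma$. By (2.1) the right side factorizes over the sites, so

$$Z_N\big\langle e^{-\beta N|M-y|^2/2}\big\rangle=e^{N\Phi_N(y)}.\tag{2.3}$$

The Gibbs average lies between $\mathscr G(M=y)$ and $1$. ∎

## 3. MEAN-FIELD THEORY AT ONE SITE

For real $r$ put $\lambda(r)=L(rv(a))$, which does not depend on $a$. The next lemma is a case of Bennett's two-point bound,$^{(3)}$ and we include its proof.

**Lemma 3.1.** If $|x|\le r$, then $L(x)\le\lambda(r)$.

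*Proof.* Let $X=x\cdot v(a)$ with $a$ uniform on $\mathscr S$. Then

$$X\le r,\qquad EX=0,\qquad EX^2=\kappa\operatorname{Var}(x_a)\le\frac{r^2}{q-1}.$$

The function $k(u)=(e^u-1-u)/u^2=\int_0^1(1-\theta)e^{\theta u}\,d\theta$ is positive and increasing. With $c=r/(q-1)$ we therefore get

$$e^{c+L(x)}=1+c+E\big[k(X+c)(X+c)^2\big]\le1+c+k(r+c)\Big(\frac{r^2}{q-1}+c^2\Big).$$

Equality holds for $x=rv(1)$, because then $X+c\in\{0,r+c\}$ and $EX^2=r^2/(q-1)$. ∎

For $z\in\Delta_q$ write $\bar z=\sum_az_av(a)$ and $D(z)=\sum_az_a\ln(qz_a)$. Jensen's inequality gives

$$L(x)\ge x\cdot\bar z-D(z),\quad\text{with equality for }z_a\propto e^{x\cdot v(a)}.\tag{3.1}$$

For $x=rv(1)$ the optimal $z$ has the form

$$z(t)=\frac1q\big(1+(q-1)t,\ 1-t,\dots,1-t\big),\qquad t\in T=\Big[-\frac1{q-1},1\Big],$$

and $\overline{z(t)}=tv(1)$. Hence $\lambda(r)=\max_{t\in T}\{rt-D(z(t))\}$. Define

$$f_{\beta,h}(t)=\frac\beta2t^2+ht-D(z(t)),\qquad\phi(\beta,h)=\max_Tf_{\beta,h}.$$

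For every real $r$ it follows that

$$\lambda(\beta r+h)-\frac\beta2r^2=\max_{t\in T}\Big\{f_{\beta,h}(t)-\frac\beta2(r-t)^2\Big\}\le\phi(\beta,h),\tag{3.2}$$

with equality exactly when $r$ maximizes $f_{\beta,h}$. For $h\ge0$ we have $|\beta w+hv(a)|\le\beta|w|+h$. So Lemma 3.1 and (3.2) give our basic inequality:

$$L\big(\beta w+hv(a)\big)\le\phi(\beta,h)+\frac\beta2|w|^2\qquad(w\in\mathbb R^q,\ a\in\mathscr S).\tag{3.3}$$

It remains to identify the constants. Let

$$\beta^c=\frac{2(q-1)}{q-2}\ln(q-1)\quad(q>2),\qquad\beta^c=2\quad(q=2).$$

(Formula (3.8) of ref. 10 misprints $\ln(q-1)$ as $\ln q$; compare ref. 9.) Set $s_0=0$ if $\tilde\beta<\beta^c$. If $\tilde\beta\ge\beta^c$, let $s_0$ be the largest solution of

$$t=\frac{1-e^{-\tilde\beta t}}{1+(q-1)e^{-\tilde\beta t}}.\tag{3.4}$$

**Lemma 3.2.** For every $\beta>0$:

(i) $\phi(\beta,0)=-\tilde F(\beta)$.

(ii) For all small $h>0$, $f_{\beta,h}$ has a unique maximizer $t_h$, and $t_h\to s_0$ as $h\downarrow0$.

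*Proof.* (i) Since $|\bar z|^2=\kappa(\sum_az_a^2-1/q)$, we have $-\tilde F(\beta)=\max_z\{\frac\beta2|\bar z|^2-D(z)\}$. Taking $z=z(t)$ shows that this is at least $\phi(\beta,0)$. Conversely, (3.1) and (3.3) give

$$\frac\beta2|\bar z|^2-D(z)\le L(\beta\bar z)-\frac\beta2|\bar z|^2\le\phi(\beta,0).$$

(ii) We have

$$f'_{\beta,h}(t)=\beta t+h-\frac1\kappa\ln\frac{1+(q-1)t}{1-t}.$$

Thus all maximizers are interior, and the critical points of $f_{\beta,0}$ are the solutions of (3.4). Substitute $t=(qu+q-2)/(2q-2)$ with $u\in[-1,1]$, and write $g(u)=f_{\beta,h}(t)$. Then

$$g'(u)=\frac{\kappa\tilde\beta}4u-\operatorname{artanh}u+B,\qquad B=\frac{q-2}{4(q-1)}(\tilde\beta-\beta^c)+\frac{\kappa h}2,$$

so $g(u)-g(-u)=2Bu$. If $B>0$, the maximum of $g$ is therefore attained only in $[0,1)$. There $g'$ is strictly concave, starts positive, and tends to $-\infty$. Its only positive zero is thus the unique maximizer. By symmetry, if $B<0$ its only negative zero is the unique maximizer.

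As $B\ne0$ for small $h>0$, $t_h$ is well defined. By continuity, every limit point of $t_h$ as $h\downarrow0$ maximizes $f_{\beta,0}$.

If $q>2$ and $\tilde\beta<\beta^c$, then $B<0$ at $h=0$. The critical point $t=0$ has $u<0$, so it is the unique maximizer of $f_{\beta,0}$, and $t_h\to0$.

In all other cases $B>0$ for $h>0$, so $t_h$ is the largest critical point of $f_{\beta,h}$. Also $s_0$ is the largest critical point of $f_{\beta,0}$. (For $q=2$ and $\tilde\beta<2$, equation (3.4) reads $t=\tanh\beta t$ and has only the solution $0$.) Since $f'_{\beta,h}(s_0)=h>0$, we have $t_h>s_0$. Every limit point of $t_h$ is a critical point of $f_{\beta,0}$, and so equals $s_0$. ∎

## 4. CONVERGENCE OF THE FREE ENERGY

The patterns enter only through $R_N=\sum_{\mu\ne\nu}|M_\mu(\xi^\nu)|$.

**Proposition 4.1.** For all $N$, $p$, $\beta>0$, $h\ge0$, and every choice of patterns,

$$0\le\frac1N\ln Z_N(\beta,h)-\phi(\beta,h)\le\frac{p\ln(N+1)}N+\frac\beta2R_N.$$

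*Proof.* If $t$ maximizes $f_{\beta,h}$, then (3.2) gives $\Phi_N(te_\alpha)=\lambda(\beta t+h)-\beta t^2/2=\phi(\beta,h)$. The lower bound follows from Lemma 2.1.

For the upper bound, apply (3.3) at each site:

$$\Phi_N(y)\le\phi(\beta,h)+\frac\beta2\Big(\frac1N\sum_i|w_i(y)|^2-|y|^2\Big).\tag{4.1}$$

By (2.2), the last bracket is at most $R_N$ on $[-1,1]^p$. The vector $M$ takes at most $(N+1)^p$ values, all in this cube. Sum the first inequality of Lemma 2.1 over these values. ∎

**Lemma 4.2.** $R_N\to0$ almost surely and in $L^r$ for all $1\le r<\infty$.

*Proof.* For $\mu\ne\nu$, $M_\mu(\xi^\nu)$ is an average of $N$ independent centered variables in $[-1,1]$. By Hoeffding's inequality,$^{(12)}$ such an average exceeds $x$ in absolute value with probability at most $2e^{-Nx^2/2}$. Its $L^r$ norm is therefore at most $C_rN^{-1/2}$. By (1.3),

$$\|R_N\|_r\le C_rp^2N^{-1/2}=O(N^{-1/10}).$$

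In particular $\mathbb E\sum_NR_N^{20}<\infty$, which gives almost sure convergence. ∎

Proposition 4.1 and Lemmas 4.2 and 3.2(i) together prove the first theorem.

**Theorem 1.** Almost surely, $N^{-1}\ln Z_N(\beta,h)\to\phi(\beta,h)$ simultaneously for all $\beta>0$ and $h\ge0$. For every $\beta>0$,

$$\lim_{N\to\infty}F_N(\beta)=\tilde F(\beta)$$

almost surely and in $L^r$ for all $1\le r<\infty$.

## 5. THE GIBBS STATES

We now turn to the overlaps in a field coupled to $\xi^\alpha$.

**Theorem 2.** For every $\beta>0$,

$$\lim_{\eta\downarrow0}\lim_{N\uparrow\infty}\langle m^\mu\rangle=\frac{q-1}q\,s_0\,\delta(\alpha,\mu)$$

almost surely and in $L^r$ for all $1\le r<\infty$.

**Theorem 3.** Let $\beta>0$ and fix $\mu_1,\dots,\mu_k$. Almost surely, as $N\uparrow\infty$ and then $\eta\downarrow0$, the law of $(m^{\mu_1},\dots,m^{\mu_k})$ under $\mathscr G$ converges weakly to the Dirac mass at

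$$\frac{q-1}q\,s_0\,\big(\delta(\alpha,\mu_1),\dots,\delta(\alpha,\mu_k)\big).$$

*Proof of Theorems 2 and 3.* Work on the event of probability one given by Theorem 1, and let $h>0$ be small enough for Lemma 3.2(ii). We show that

$$\big\langle|M-t_he_\alpha|^2\big\rangle\to0\qquad(N\to\infty).\tag{5.1}$$

Let $0<\varepsilon<h$, so that $h-\varepsilon t_h>0$. Since $|M-t_he_\alpha|^2=|M|^2-2t_hM_\alpha+t_h^2$,

$$\Big\langle e^{\varepsilon N|M-t_he_\alpha|^2/2}\Big\rangle=e^{\varepsilon Nt_h^2/2}\,\frac{Z_N(\beta+\varepsilon,h-\varepsilon t_h)}{Z_N(\beta,h)}.$$

Apply Jensen's inequality on the left and Theorem 1 on the right:

$$\limsup_N\big\langle|M-t_he_\alpha|^2\big\rangle\le\frac2\varepsilon\max_{t\in T}\Big\{f_{\beta,h}(t)-f_{\beta,h}(t_h)+\frac\varepsilon2(t-t_h)^2\Big\}\le(\tau_\varepsilon-t_h)^2,$$

where $\tau_\varepsilon$ attains the maximum. As $\varepsilon\downarrow0$, every limit point of $\tau_\varepsilon$ maximizes $f_{\beta,h}$ and hence equals $t_h$. This proves (5.1).

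Thus each $m^\mu$ converges in mean square under $\mathscr G$ to the constant $\kappa^{-1}t_h\delta(\alpha,\mu)$. This gives the inner limits in both theorems, and $t_h\to s_0$ gives the outer limits. Convergence in $L^r$ follows from $|m^\mu|\le1$. ∎

## APPENDIX A. SUBLINEARLY MANY PATTERNS

**Proposition A.1.** Theorems 1–3 hold whenever $p/N\to0$.

*Proof.* Section 5 used (1.3) only through Theorem 1, so it suffices to prove that theorem. We use a standard bound (ref. 18, Theorem 4.6.1). If an $N\times p$ matrix has independent centered entries of variance one, bounded by $K$, then for $t\ge0$ its operator norm is at most $\sqrt N+C_K(\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.

Fix $0<\varepsilon<1$ and apply this to the $q$ matrices $(\sqrt q\,v(\xi_i^\mu)_\gamma)_{i,\mu}$, $\gamma\in\mathscr S$. For large $N$, outside an event of probability at most $2qe^{-cN}$ with $c=c(\varepsilon,q)>0$,

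$$\frac1N\sum_i|w_i(y)|^2\le(1+\varepsilon)|y|^2\qquad\text{for all }y.$$

Then (2.1) with $y=M$ gives $|M|\le2$. Also (4.1) gives $\Phi_N\le\phi(\beta,h)+2\beta\varepsilon$ on the ball $|y|\le2$. This ball has an $\varepsilon$-net of at most $(1+4/\varepsilon)^p$ points. Summing (2.3) over the net, and keeping the lower bound of Proposition 4.1, we obtain

$$0\le\frac1N\ln Z_N-\phi(\beta,h)\le\frac pN\ln\Big(1+\frac4\varepsilon\Big)+3\beta\varepsilon.$$

The Borel–Cantelli lemma gives almost sure convergence, simultaneously in $\beta$ and $h$. On the exceptional event, $0\le N^{-1}\ln Z_N\le\beta p/2+h$, so convergence also holds in $L^r$. ∎

## APPENDIX B. A FIELD COUPLED TO SEVERAL PATTERNS

We return to assumption (1.3). Fix a set $A$ of $l$ indices, put $b=\sum_{j\in A}e_j$, and replace $hM_\alpha$ by $hb\cdot M$ in (1.1). Lemma 2.1 holds with $b$ in place of $e_\alpha$. Let $\mathscr Q_N$ be the law of $M$ under $\mathscr G$.

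Theorem 4 of ref. 10 asserts that, for $\tilde\beta\ne\beta^c$ and almost surely, the finite-dimensional marginals of $\mathscr Q_N$ converge to those of $l^{-1}\sum_{j\in A}\delta_{s_0e_j}$ as $N\uparrow\infty$ and then $h\downarrow0$. The equal weights are inferred from a symmetry that holds only in distribution. The next proposition shows that the assertion fails. Külske$^{(16)}$ analyzed the underlying size dependence in zero field.

**Proposition B.1.** Let $q=2$, $\beta>1$, $p=4$, and $A=\{1,2,3\}$. Almost surely there is no $h>0$ for which $\mathscr Q_N$ converges to a measure charging both open balls of radius $s_0/2$ centered at $s_0e_1$ and $s_0e_2$.

*Proof.* Identify $v(1),v(2)$ with $\pm1$, so that $\xi_i=(\xi_i^\mu)_{\mu\le4}\in\{\pm1\}^4$. Almost surely each $a\in\{\pm1\}^4$ occurs among the $\xi_i$ with limiting frequency $1/16$. Fix such a realization, and suppose that $\mathscr Q_N\to\mathscr Q$ for some $h>0$. For $y\in\mathbb R^4$ write

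$$x=\beta y+hb,\qquad W_a(y)=e^{-\beta|y|^2/2}\cosh(a\cdot x).$$

Then $\Phi_N\to\Phi=\frac1{16}\sum_a\ln W_a$ locally uniformly. By Lemma 2.1, $\mathscr Q_N(\{y\})\le e^{N[\Phi_N(y)-\Phi_N(y')]}$ for every $y'\in\mathbb R^4$. There are at most $(N+1)^4$ atoms, so every point in the support of $\mathscr Q$ maximizes $\Phi$.

Now add a site with $\xi_{N+1}=a$ and spin $\tau=\pm1$. This changes $M$ by $O(1/N)$, and changes the exponent in (1.1) by

$$-\frac\beta2|M|^2+\tau a\cdot(\beta M+hb)+O(1/N).$$

Hence $\mathscr Q_{N+1}(\psi)=\mathscr Q_N(\psi W_a)/\mathscr Q_N(W_a)+o(1)$ for continuous $\psi$. Each $a$ occurs infinitely often, so each $W_a$ is constant on the support of $\mathscr Q$. For $\mu\ne\nu$ the same is then true of

$$\frac{\sum_aa_\mu a_\nu W_a}{\sum_aW_a}=\tanh x_\mu\tanh x_\nu.$$

Suppose the support contains $y$ in the first ball and $y'$ in the second. Then $|x_1|>|x_2|$ and $|x_1'|<|x_2'|$. But

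$$|\tanh x_1\tanh x_3|=|\tanh x_1'\tanh x_3'|\le|\tanh x_2'\tanh x_3'|=|\tanh x_2\tanh x_3|,$$

which forces $x_3=0$. Consequently $\partial_3\Phi(y)=-\beta y_3=h\ne0$, although $y$ maximizes $\Phi$. ∎

The measure does concentrate near the $l$ proposed points, and their weights are equal on average.

**Proposition B.2.** Let $\tilde\beta\ne\beta^c$ and $\rho>0$. Almost surely, for all sufficiently small $h>0$ (with a nonrandom threshold),

$$\mathscr G\Big(\min_{j\in A}|M-s_0e_j|>\rho\Big)\to0.$$

If $\rho<s_0/2$, then for these $h$ also $\mathbb E\,\mathscr G(|M-s_0e_j|\le\rho)\to1/l$ for each $j\in A$.

*Proof.* Write $\phi=\phi(\beta,0)$ and $d(r)=\phi+\beta r^2/2-\lambda(\beta r)$ for $r\ge0$. The proof of Lemma 3.2 shows that $s_0$ is the only nonnegative maximizer of $f_{\beta,0}$. Indeed, $B\ne0$ if $q>2$, while for $q=2$ the function $g'$ vanishes at $0$ and is strictly concave on $[0,1)$. By (3.2), $d$ is nonnegative and vanishes only at $s_0$. It also grows quadratically. So for $0<\varepsilon<1$ there is $C_\varepsilon$ such that

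$$|r^2-s_0^2|\le\varepsilon+C_\varepsilon d(r)\qquad(r\ge0).\tag{B1}$$

Apply Lemma 2.1 at $y=s_0e_j$ with $j\in A$, and use (3.1) at site $i$ with the permutation $z$ of $z(s_0)$ for which $\bar z=s_0v(\xi_i^j)$. This gives $N^{-1}\ln Z_N\ge\phi+hs_0-hR_N$.

On $\{M=y\}$ the field term is constant. The zero-field Lemma 2.1, Lemma 3.1, and (2.2) therefore give, uniformly in $y\in[-1,1]^p$,

$$\mathscr G(M=y)\le\exp N\Big(h(b\cdot y-s_0)-\frac1N\sum_id(|w_i(y)|)+o(1)\Big).$$

Since $M$ takes $e^{o(N)}$ values, with Gibbs probability tending to one we have

$$0\le\frac1N\sum_id(|w_i(M)|)\le h(b\cdot M-s_0+\varepsilon).$$

For $h\le\varepsilon/[(l+1)C_\varepsilon]$, this and (B1) imply

$$b\cdot M\ge s_0-\varepsilon,\qquad\frac1N\sum_i\Big||w_i(M)|^2-s_0^2\Big|\le2\varepsilon.\tag{B2}$$

In particular $|M|^2\le s_0^2+2\varepsilon+o(1)$ by (2.2).

Put $c_i^{\mu\nu}=v(\xi_i^\mu)\cdot v(\xi_i^\nu)$, and take distinct $j,k\in A$. The mean of $c_i^{jk}c_i^{\mu\nu}$ is $1/(q-1)$ if $\{\mu,\nu\}=\{j,k\}$, and is zero otherwise. Applying the proof of Lemma 4.2 to these $p^2$ products, after centering, gives almost surely

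$$\frac1N\sum_ic_i^{jk}\big(|w_i(y)|^2-s_0^2\big)=\frac{2y_jy_k}{q-1}+o(1)$$

uniformly on $[-1,1]^p$. By (B2), $|M_jM_k|\le(q-1)\varepsilon+o(1)$.

Choose $j\in A$ with $|M_j|$ largest. For large $N$ the other coordinates in $A$ are $O(\sqrt\varepsilon)$, so (B2) gives $M_j\ge s_0-O(\sqrt\varepsilon)$. Thus

$$|M-s_0e_j|^2=|M|^2-2s_0M_j+s_0^2=O(\sqrt\varepsilon),$$

with constants depending only on $q$ and $l$. Taking $\varepsilon$ small proves the first claim. The second follows by bounded convergence, because the $l$ balls are disjoint and the patterns indexed by $A$ are exchangeable. ∎
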